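\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\oT}{\mathsf{T}}
\newcommand{\oR}{\mathsf{R}}
\newcommand{\oI}{\mathsf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{An Elementary Convergence Proof for a\\ Distributed Asynchronous Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed asynchronous primal-dual algorithm of Bianchi, Hachem and Iutzeler, randomly activated agents minimize a sum of composite convex costs over a graph. A short proof of its almost sure convergence is given, under the original assumptions and the original step size condition. After a change of variables, communication merely exchanges two vectors on each edge, and the required estimate follows from a one-line identity. The underlying theorem on randomized Krasnosel'skii-Mann iterations is proved as well, from Fatou's lemma and Markov's inequality. The argument uses neither the V\~u-Condat theorem, nor conjugate functions, nor any martingale convergence theorem.
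\end{abstract}

\section{Introduction}

Let $\cX$ be a Euclidean space, and let $N$ agents sit at the nodes of a connected graph. Agent $n$ knows two convex functions $f_n$ and $g_n$, the first of which is smooth. Together, the agents have to solve
\begin{equation}
\label{eq:pb}
\min_{x\in\cX}\ \sum_{n=1}^N \bigl(f_n(x)+g_n(x)\bigr).
\end{equation}
For this task, Bianchi, Hachem and Iutzeler~\cite{bhi} designed the Distributed Asynchronous Primal Dual algorithm (DAPD), in which only a random set of agents works at a given time. Their main theorem \cite[Th.~5]{bhi} says that all the local estimates converge almost surely to a common solution. Its proof has two halves. The deterministic half identifies DAPD with a coordinate version of the method of V\~u~\cite{vu} and Condat~\cite{condat}, whose operator is known from these references to be averaged in a suitable metric. The probabilistic half \cite[Th.~3]{bhi} shows that random coordinate updates of an averaged operator converge.

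This paper simplifies both halves.
\begin{enumerate}
\item We prove \cite[Th.~3]{bhi} from two observations. The iterates come arbitrarily close to a fixed point, by Fatou's lemma. Once close, they are unlikely ever to move away, by Markov's inequality. The supermartingale convergence theorem is not needed, and neither is the usual density argument that makes a null set independent of the fixed point.

\item We verify directly the one inequality that this theorem requires of DAPD. In the right variables, the two directions of an edge contribute opposite terms, so the network drops out of the estimate. What remains is a convexity inequality for each agent separately.

\item The same computation yields the two synchronous results \cite[Th.~1 and~4]{bhi}. Every convergence theorem established in~\cite{bhi} is thus recovered.
\end{enumerate}

The probabilistic half goes back to~\cite{iut}, from which we take the idea of weighting each block by the inverse of its activation probability. The proofs of \cite{iut,bhi,cp} and of the textbook \cite[Chap.~5]{ryu} then use the convergence of supermartingales and a countable dense set of fixed points. The papers \cite{pr,lfp} rest on the same method. That an inequality at the fixed points can replace averagedness is known from \cite{cp,lfp}. The stopping argument that we use instead is the one behind Ville's inequality~\cite{ville}, and it is classical in stochastic stability~\cite{kushner}. Pischke and Powell~\cite{pp} also compare the iterates with a solution chosen in view of the past. They obtain rates under a regularity assumption, by means of measurable selections.

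On the deterministic side, the closest work is that of Fercoq and Bianchi~\cite{fb}, whose Lemma~1 is a direct estimate for the V\~u-Condat operator in the primal and dual variables. Their convergence theorem assumes uniform sampling and has the Lipschitz constant where~\cite{bhi} has half of it, so it does not contain \cite[Th.~5]{bhi}. A direct analysis is also given in~\cite{lfp}, for a different algorithm. Our variables are the Douglas-Rachford variables of ADMM \cite{eb,iut}. Their exchange along the edges appears in \cite{shk,bcst} for methods without a gradient step.

Section~\ref{sec:cd} states the result on coordinate descent, and Section~\ref{sec:do} applies it to DAPD and compares the proof with earlier ones. The theorems are proved in the Appendix.

\section{Coordinate Descent}
\label{sec:cd}

\subsection{An inequality at the fixed points}

Let $\cH=\cH_1\times\dots\times\cH_J$ be a product of Euclidean spaces, with $\|x\|^2=\sum_j\|x_j\|^2$. Given a map $\oT=(\oT_1,\dots,\oT_J):\cH\to\cH$, we write $\fix(\oT)$ for its set of fixed points and $\oR=\oI-\oT$ for its residual.

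\begin{assumption}
\label{hyp:T}
The map $\oT$ is continuous and has a fixed point. For some $\alpha>0$,
\begin{equation}
\label{eq:key}
2\langle \oR x,\,x-z\rangle\ \geq\ \alpha^{-1}\|\oR x\|^2
\qquad\text{for all } x\in\cH,\ z\in\fix(\oT).
\end{equation}
\end{assumption}

A map is called $\alpha$-averaged, for $0<\alpha\leq1$, when
$\|\oT x-\oT z\|^2\leq\|x-z\|^2-(\alpha^{-1}-1)\|\oR x-\oR z\|^2$
for all $x,z$. Such a map is continuous. For $z\in\fix(\oT)$, expanding $\|\oT x-z\|^2=\|(x-z)-\oR x\|^2$ gives~\eqref{eq:key}. Hence the next theorem contains \cite[Th.~3]{bhi}.

\subsection{Randomized iterations}

\begin{theorem}
\label{th:km}
Suppose that $\oT$ satisfies Assumption~\ref{hyp:T}. Take real numbers $\eta_k$ with $0<\liminf_k\eta_k\leq\limsup_k\eta_k<1/\alpha$, and i.i.d.\ random subsets $\xi^1,\xi^2,\dots$ of $\{1,\dots,J\}$ with $p_j=\PP(j\in\xi^1)>0$ for every $j$. Starting from any $x^0\in\cH$, set
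\[
x_j^{k+1}=
\begin{cases}
x_j^k+\eta_k(\oT_jx^k-x_j^k)&\text{if } j\in\xi^{k+1},\\
x_j^k&\text{otherwise.}
\end{cases}
\]
With probability one, $(x^k)$ converges and its limit belongs to $\fix(\oT)$.
\end{theorem}

Appendix~\ref{app:km} contains the proof.

\section{Distributed Optimization}
\label{sec:do}

\subsection{Problem statement}

We write $\Gamma_0(\cX)$ for the proper, lower semicontinuous, convex functions on $\cX$. For such a function $\varphi$, the subdifferential is $\partial\varphi$, and $\prox_\varphi(v)$ is the minimizer of $\varphi+\frac12\|\cdot-v\|^2$. Two textbook facts are used.
\begin{itemize}
\item The relation $p=\prox_\varphi(v)$ is equivalent to $v-p\in\partial\varphi(p)$. The operator $\partial\varphi$ is monotone, so that $\prox_\varphi$ and $2\prox_\varphi-\oI$ are $1$-Lipschitz~\cite{bc}.
\item (Sum rule \cite[Th.~23.8]{roc}.) If the domains of $\varphi_1,\dots,\varphi_N\in\Gamma_0(\cX)$ have a common relative interior point, then $\partial(\sum_n\varphi_n)=\sum_n\partial\varphi_n$.
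\end{itemize}

The network is an undirected graph on $V=\{1,\dots,N\}$, with $N>1$. The notation $m\sim n$ indicates that $m$ and $n$ are neighbors. The degree of $n$ is $d_n$, and $d_{\min}=\min_n d_n$. The agents active at time $k$ form a random set $\xi^k\subset V$. The hypotheses below are those of~\cite{bhi}.

\begin{assumption}
\label{hyp:cost}
Each $f_n$ is convex and differentiable with an $L$-Lipschitz gradient, where $L\geq0$, and each $g_n$ is in $\Gamma_0(\cX)$. Problem~\eqref{eq:pb} has a solution, and $\bigcap_n\ri\dom g_n\neq\emptyset$.
\end{assumption}

\begin{assumption}
\label{hyp:net}
The graph is connected and loopless. The sets $\xi^k$ are i.i.d., and $\PP(n\in\xi^1)>0$ for every $n\in V$.
\end{assumption}

\subsection{The asynchronous algorithm}

Agent $n$ holds an estimate $x_n\in\cX$ and, for each neighbor $m$, a multiplier $\lambda_{nm}\in\cX$, which is written $\lambda_{\{n,m\}}(n)$ in~\cite{bhi}. The step sizes are $\tau,\rho>0$.

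\smallskip
\noindent\textbf{DAPD.} Every agent $n\in\xi^{k+1}$ computes
\begin{subequations}
\label{eq:dapd}
\begin{align}
\lambda_{nm}^{k+1}&=\frac{\lambda_{nm}^k-\lambda_{mn}^k}{2}+\frac{x_n^k-x_m^k}{2\rho}\qquad(m\sim n),\\
x_n^{k+1}&=\prox_{\tau g_n/d_n}\Bigl[\Bigl(1-\frac\tau\rho\Bigr)x_n^k-\frac{\tau}{d_n}\nabla f_n(x_n^k)+\frac{\tau}{d_n}\sum_{m\sim n}\Bigl(\frac{x_m^k}{\rho}+\lambda_{mn}^k\Bigr)\Bigr].
\end{align}
\end{subequations}
The other agents keep their variables.

\begin{theorem}[{\cite[Th.~5]{bhi}}]
\label{th:dapd}
Under Assumptions~\ref{hyp:cost} and~\ref{hyp:net}, suppose that
\begin{equation}
\label{eq:step}
\tau^{-1}-\rho^{-1}>\frac{L}{2d_{\min}}.
\end{equation}
Whatever $(x^0,\lambda^0)$, with probability one the estimates $x_1^k,\dots,x_N^k$ converge to a common limit that solves Problem~\eqref{eq:pb}.
\end{theorem}

We prepare the proof in the next subsection and complete it in Appendix~\ref{app:dapd}.

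\subsection{A change of variables}

In~\eqref{eq:dapd}, Agent $n$ sees its neighbor $m$ only through the vector $x_m+\rho\lambda_{mn}$. We therefore put
\[
w_{nm}=x_n+\rho\lambda_{nm},\qquad \gamma=\rho/\tau-1,
\]
and note that $\gamma>0$ by~\eqref{eq:step}. The state is now $u=(x,w)$, and Agent $n$ owns the block $(x_n,(w_{nm})_{m\sim n})$. When active, it replaces this block by
\begin{subequations}
\label{eq:T}
\begin{align}
x_n^+&=\prox_{\tau g_n/d_n}\Bigl[\frac{\tau}{\rho d_n}\Bigl(\sum_{m\sim n}(\gamma x_n+w_{mn})-\rho\nabla f_n(x_n)\Bigr)\Bigr],\label{eq:Tx}\\
w_{nm}^+&=x_n^++\tfrac12(w_{nm}-w_{mn}).\label{eq:Tw}
\end{align}
\end{subequations}
So DAPD is the iteration of Theorem~\ref{th:km}, with $\eta_k=1$, for the continuous map $\oT(x,w)=(x^+,w^+)$. Since $\rho/\tau=1+\gamma$, Equation~\eqref{eq:Tx} is equivalent to
\begin{equation}
\label{eq:s}
s_n:=\sum_{m\sim n}\bigl(w_{mn}-x_n^++\gamma(x_n-x_n^+)\bigr)\ \in\ \rho\nabla f_n(x_n)+\rho\,\partial g_n(x_n^+).
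\end{equation}

\begin{lemma}
\label{lem:fix}
The map $\oT$ has a fixed point. At every fixed point, the $x_n$ are all equal to one solution of~\eqref{eq:pb}.
\end{lemma}
\begin{proof}
By \eqref{eq:Tw} and~\eqref{eq:s}, the point $(x,w)$ is fixed exactly when, for all $n$,
\[
w_{nm}+w_{mn}=2x_n\quad(m\sim n),\qquad
\sum_{m\sim n}(w_{mn}-x_n)\in\rho\nabla f_n(x_n)+\rho\,\partial g_n(x_n).
\]
The equalities force $x_n=x_m$ on each edge, so the $x_n$ have a common value $\bar x$. When the inclusions are added, $w_{mn}-\bar x$ cancels $w_{nm}-\bar x$. Thus $0\in\sum_n(\nabla f_n(\bar x)+\partial g_n(\bar x))$, and $\bar x$ is a solution.

For existence, let $\bar x$ be a solution. The sum rule provides $a_n\in\nabla f_n(\bar x)+\partial g_n(\bar x)$ with $\sum_n a_n=0$. The Laplacian of a connected graph is symmetric and its kernel consists of the constant tuples, so its range consists of the tuples with zero sum. Hence $\rho a_n=\sum_{m\sim n}(v_n-v_m)$ for some $v\in\cX^N$. Take $x_n=\bar x$ and $w_{nm}=\bar x+v_m-v_n$.
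\end{proof}

The gradient step is handled by a known three-point inequality, which is derived from cocoercivity in \cite[Lemma~B.1]{val}. Here is a direct proof.

\begin{lemma}
\label{lem:three}
If $f$ is convex with an $L$-Lipschitz gradient, then for all $x,y,z$,
\[
\langle\nabla f(x)-\nabla f(z),\,y-z\rangle\ \geq\ -\tfrac L4\|y-x\|^2 .
\]
\end{lemma}
\begin{proof}
The affine function $\ell_p$ tangent to $f$ at $p$ satisfies $0\leq f-\ell_p\leq\frac L2\|\cdot-p\|^2$, by convexity and by integrating $\nabla f$ along a segment. So $\ell=\ell_x-\ell_z$ lies between $-\frac L2\|\cdot-x\|^2$ and $\frac L2\|\cdot-z\|^2$. With $e=(y-x)/2$, the inner product in the statement equals $\ell(x+e)-\ell(z-e)\geq-L\|e\|^2$.
\end{proof}

\subsection{The synchronous case and the link with ADMM+}

Take $\xi^k=V$ for all $k$, and start with $\lambda_{nm}^0=-\lambda_{mn}^0$. This antisymmetry is preserved, and~\eqref{eq:dapd} becomes the synchronous algorithm called DADMM+ in~\cite{bhi}. Theorem~\ref{th:dapd} therefore contains \cite[Th.~4]{bhi}.

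The parent algorithm ADMM+ plays no part in our proof of Theorem~\ref{th:dapd}, but it can be treated in the same way. It minimizes $f(x)+g(x)+h(Mx)$, where $M$ is a linear map from $\cX$ to a Euclidean space $\cY$, by iterating $(x,\lambda)\mapsto(x^+,\lambda^+)$ with
\begin{gather*}
z=\prox_{\rho h}(Mx+\rho\lambda),\qquad
\lambda^+=\lambda+\frac{Mx-z}{\rho},\qquad
v=\Bigl(1-\frac\tau\rho\Bigr)Mx+\frac\tau\rho z-\tau\lambda^+,\\
x^+=\argmin_{y\in\cX}\Bigl[g(y)+\langle\nabla f(x),y\rangle+\frac{\|My-v\|^2}{2\tau}\Bigr].
\end{gather*}

\begin{theorem}[{\cite[Th.~1]{bhi}}]
\label{th:admm}
Let $g\in\Gamma_0(\cX)$ and $h\in\Gamma_0(\cY)$, let $M$ be injective, and let $f$ be convex and differentiable, with $\nabla(f\circ M^{-1})$ being $L$-Lipschitz on the range of $M$. Suppose that the minimum is attained, that $0\in\ri(\dom h-M\dom g)$, and that $\tau^{-1}-\rho^{-1}>L/2$. From any starting point, ADMM+ converges to a primal-dual point, that is, to a pair $(x,\lambda)$ with
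\begin{equation}
\label{eq:pd}
\lambda\in\partial h(Mx),\qquad -M^*\lambda\in\nabla f(x)+\partial g(x).
\end{equation}
\end{theorem}

The details are in Appendix~\ref{app:admm}.

\subsection{Comparison to the earlier proofs}

The statements above are known, and so is the Lyapunov function. Indeed, the squared norm~\eqref{eq:norm} below is $\rho$ times the V\~u-Condat quadratic form with its square completed, and we find the same $\alpha$ as~\cite{bhi}. The gain lies in the steps that disappear.

\begin{center}
\begin{tabular}{|p{0.48\textwidth}|p{0.40\textwidth}|}
\hline
In \cite{bhi} and the results it invokes & Here\\
\hline
Reformulation with $M$ and $h$, conjugation of $h$, Lipschitz constant of $\nabla(f\circ M^{-1})$, identification of the iterates & The substitution $w_{nm}=x_n+\rho\lambda_{nm}$\\
\hline
Averagedness of the V\~u-Condat operator, through forward-backward splitting in a coupled metric & Identity~\eqref{eq:id} and Lemma~\ref{lem:three}\\
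\hline
Orthogonality of the agents' blocks in that metric & Immediate, as \eqref{eq:norm} is diagonal\\
\hline
Supermartingale convergence theorem, dense set of fixed points, Borel-Cantelli lemma & Fatou's lemma, and Markov's inequality for the stopped sequence\\
\hline
\end{tabular}
\end{center}

The direct estimate of \cite[Lemma~1]{fb} could replace the splitting argument in the second row. It combines four inequalities for $g$ and the conjugate of $h$, and then recombines cross terms. In the variables $(x,w)$, the whole contribution of the network is an exact cancellation.

\section{Conclusions and Perspectives}

The convergence of DAPD follows from a cancellation on each edge, a convexity inequality at each node, and the fact that the iterates rarely leave the vicinity of a fixed point. The first two ingredients do not involve the activation law. They may therefore be useful for dependent activations or delayed messages, which are not treated here.

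\appendices

\section{Proof of Theorem~\ref{th:km}}
\label{app:km}

There is $c>0$ such that $\eta_k>0$ and $\eta_k(\alpha^{-1}-\eta_k)\geq c$ from some index $k_0$ on. By conditioning on $\xi^1,\dots,\xi^{k_0}$ and shifting time, we may take $k_0=0$. Let $\cF^k$ be generated by $\xi^1,\dots,\xi^k$. Each $x^k$ is $\cF^k$-measurable and takes finitely many values.

As in~\cite{iut}, put $\wn{x}^2=\sum_jp_j^{-1}\|x_j\|^2$. Distances below refer to this norm. Given $\cF^k$, block $j$ moves by $-\eta_k\oR_jx^k$ with probability $p_j$ and otherwise stays still. So for each $z\in\fix(\oT)$, Inequality~\eqref{eq:key} gives
\begin{align}
\EE\bigl[\wn{x^{k+1}-z}^2\mid\cF^k\bigr]
&=\wn{x^k-z}^2-2\eta_k\langle\oR x^k,x^k-z\rangle+\eta_k^2\|\oR x^k\|^2\notag\\
&\leq\wn{x^k-z}^2-c\|\oR x^k\|^2.\label{eq:drift}
\end{align}

\emph{The iterates come close to a fixed point.} Pick any $z\in\fix(\oT)$. Summing~\eqref{eq:drift},
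\[
\EE\Bigl[\wn{x^k-z}^2+c\sum_{i<k}\|\oR x^i\|^2\Bigr]\leq\wn{x^0-z}^2 .
\]
By Fatou's lemma, the bracket has a finite lower limit almost surely. In that case $\oR x^k\to0$ and $(x^k)$ has a bounded subsequence. As $\oR$ is continuous, $(x^k)$ then has a cluster point in $\fix(\oT)$.

\emph{Once close, they stay close.} Fix $\varepsilon\in(0,1)$. The first time $\sigma$ at which $x^k$ is at distance less than $\varepsilon^2$ from $\fix(\oT)$ is almost surely finite. Split $\{\sigma<\infty\}$ into the countably many events
\[
B=\{\sigma=n,\ \xi^1=\kappa_1,\dots,\xi^n=\kappa_n\}\in\cF^n,
\]
and consider one of positive probability. Since $x^n$ is constant on $B$, there is a deterministic $z\in\fix(\oT)$ with $\wn{x^n-z}<\varepsilon^2$ on $B$. Let $\nu=\inf\{k\geq n:\wn{x^k-z}\geq\varepsilon\}$. For $k\geq n$, the event $B\cap\{\nu>k\}$ belongs to $\cF^k$, and integrating~\eqref{eq:drift} over it shows that $\EE[\wn{x^{\min(k,\nu)}-z}^2\mid B]$ is nonincreasing in $k$. By Markov's inequality,
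\[
\varepsilon^2\,\PP(\nu\leq k\mid B)\ \leq\ \EE\bigl[\wn{x^{\min(k,\nu)}-z}^2\mid B\bigr]\ \leq\ \varepsilon^4 .
\]
Hence $\PP(\nu=\infty\mid B)\geq1-\varepsilon^2$.

Averaging over the events $B$, we find that with probability at least $1-\varepsilon^2$, some tail of $(x^k)$ has diameter at most $2\varepsilon$. As $\varepsilon\downarrow0$, these events decrease to the event that $(x^k)$ is a Cauchy sequence, which therefore has probability one. The limit is the cluster point found above.\qed

\section{Proof of Theorem~\ref{th:dapd}}
\label{app:dapd}

Give the space $\cH$ of states $u=(x,w)$ the norm
\begin{equation}
\label{eq:norm}
\|u\|_\cH^2=\sum_{n}\sum_{m\sim n}\bigl(\gamma\|x_n\|^2+\|w_{nm}\|^2\bigr),
\end{equation}
whose square is a sum over the agents' blocks. We check~\eqref{eq:key} for the map~\eqref{eq:T}. For any vectors $a,b,y$, expanding the product shows that
\begin{equation}
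\label{eq:id}
a^+=y+\tfrac12(a-b)\quad\Longrightarrow\quad
\langle a-a^+,a^+\rangle=\langle b-y,y\rangle+\tfrac14\bigl(\|a\|^2-\|b\|^2\bigr).
\end{equation}

Let $u\in\cH$ and $u^\star\in\fix(\oT)$. A tilde denotes the value of a quantity at $u$ minus its value at $u^\star$, so that $\tilde x_n^+=x_n^+-x_n^\star$, for instance. By~\eqref{eq:Tw}, Identity~\eqref{eq:id} applies to $(a,b,y,a^+)=(\tilde w_{nm},\tilde w_{mn},\tilde x_n^+,\tilde w_{nm}^+)$. Sum it over all ordered pairs of neighbors. \emph{The terms $\|a\|^2-\|b\|^2$ of the pairs $(n,m)$ and $(m,n)$ cancel.} With $s_n$ as in~\eqref{eq:s}, this leaves
\[
\langle u-\oT u,\,\oT u-u^\star\rangle_\cH
=\sum_n\sum_{m\sim n}\bigl\langle\gamma(x_n-x_n^+)+\tilde w_{mn}-\tilde x_n^+,\ \tilde x_n^+\bigr\rangle
=\sum_n\langle\tilde s_n,\tilde x_n^+\rangle .
\]
The inclusion~\eqref{eq:s}, the monotonicity of $\partial g_n$ and Lemma~\ref{lem:three} give
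\begin{equation}
\label{eq:local}
\langle\tilde s_n,\tilde x_n^+\rangle
\ \geq\ \rho\,\langle\nabla f_n(x_n)-\nabla f_n(x_n^\star),\,x_n^+-x_n^\star\rangle
\ \geq\ -\frac{\rho L}{4}\|x_n-x_n^+\|^2 .
\end{equation}
The sum over $n$ is thus at least $-\theta\|u-\oT u\|_\cH^2$, where $\theta=\rho L/(4\gamma d_{\min})$. Adding $\|u-\oT u\|_\cH^2$, we obtain
\begin{equation}
\label{eq:final}
\langle u-\oT u,\,u-u^\star\rangle_\cH\ \geq\ (1-\theta)\|u-\oT u\|_\cH^2 .
\end{equation}
Condition~\eqref{eq:step} says that $\theta<1/2$. So~\eqref{eq:key} holds with $\alpha^{-1}=2(1-\theta)>1$, and $\eta_k=1$ is admissible. The map $\oT$ is continuous, and it has a fixed point by Lemma~\ref{lem:fix}. By Theorem~\ref{th:km}, $(x^k,w^k)$ converges almost surely to a fixed point, and Lemma~\ref{lem:fix} identifies the limit of the $x_n^k$.\qed

\section{Proof of Theorem~\ref{th:admm}}
\label{app:admm}

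Put $\gamma=\rho/\tau-1>0$, $w=Mx+\rho\lambda$ and $r=2\prox_{\rho h}(w)-w$. Then $\rho\lambda^+=(w-r)/2$ and $(\rho/\tau)v=\gamma Mx+r$. In the variables $u=(x,w)$, one step $\oT$ of ADMM+ is therefore characterized by
\[
w^+=Mx^++\tfrac12(w-r),\qquad
s:=M^*\bigl(r-Mx^++\gamma M(x-x^+)\bigr)\in\rho\nabla f(x)+\rho\,\partial g(x^+).
\]
This map is continuous, because $Mx^+=\prox_{\tau\bar g}\bigl(v-\tau\nabla(f\circ M^{-1})(Mx)\bigr)$, where $\bar g$ equals $g\circ M^{-1}$ on the range of $M$ and $+\infty$ elsewhere.

The equality $\lambda^+=\lambda$ means $Mx=\prox_{\rho h}(w)$, that is, $\lambda\in\partial h(Mx)$. In that case $r-Mx=-\rho\lambda$, so $x^+=x$ means $-M^*\lambda\in\nabla f(x)+\partial g(x)$. The fixed points thus correspond to the solutions of~\eqref{eq:pd}. One exists, since the minimum is attained and the condition $0\in\ri(\dom h-M\dom g)$ implies $\partial(f+g+h\circ M)=\nabla f+\partial g+M^*\circ\partial h\circ M$ \cite[Th.~16.37]{bc}.

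Set $\|u\|_\cH^2=\gamma\|Mx\|^2+\|w\|^2$ and use tildes as in Appendix~\ref{app:dapd}. Identity~\eqref{eq:id} with $(a,b,y)=(\tilde w,\tilde r,M\tilde x^+)$ gives
\[
\langle u-\oT u,\,\oT u-u^\star\rangle_\cH=\langle\tilde s,\tilde x^+\rangle+\tfrac14\bigl(\|\tilde w\|^2-\|\tilde r\|^2\bigr).
\]
The last term is nonnegative because $w\mapsto r$ is $1$-Lipschitz. As in~\eqref{eq:local}, with Lemma~\ref{lem:three} applied to $f\circ M^{-1}$ on the range of $M$, we have $\langle\tilde s,\tilde x^+\rangle\geq-\frac{\rho L}{4}\|M(x-x^+)\|^2$. Hence~\eqref{eq:final} holds with $\theta=\rho L/(4\gamma)<1/2$. Apply Theorem~\ref{th:km} with $\eta_k=1$ and a single block that is always active.\qed

\end{document}
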